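# Price Competition in a Private Federated Data Marketplace: An Exact Equilibrium Condition, and Size-Independent Convergence under Optimized Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a data marketplace with differentially private federated learning (DPFL), a model requester buys privacy budgets from price-setting and price-taking data owners. Sun et al. (SIGMOD 2024) model this market as a three-stage game. They state that it has a unique subgame perfect equilibrium and that best responses converge to it. We correct and extend this result.

For their game, with arbitrary nondecreasing costs for the price setters, we give a necessary and sufficient condition for an equilibrium to exist. When it holds, the equilibrium is unique and explicit, and every price setter sells only its minimum budget. When it fails, prices can diverge.

We then let the requester choose the aggregation weights, and remove the price limits, budget bounds and hard quality constraint. Assume at least one price taker, quadratic costs for the price takers, and setter costs that are smooth and convex in the squared budget with positive slope. Then the equilibrium always exists and is unique, and the pricing stage has no other mixed or correlated equilibrium. Asynchronous, inexact best responses reach log-price accuracy $\zeta$ from initial distance $D$ in $O(1+D+\log(1/\zeta))$ rounds. The constant is independent of the number of owners and of all market parameters.

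**Additional Key Words and Phrases:** Data marketplace, federated learning, differential privacy, subgame perfect equilibrium, best-response dynamics

## 1 Introduction

### 1.1 Background

DPFL lets data owners contribute to a model by releasing noisy gradients. A larger privacy budget means less noise for the requester and more exposure for the owner, so budgets can be traded. Large owners can name their prices, while small owners respond to offers.

Sun et al. [1] capture both kinds of owner in one game. Price setters move first, the requester second, and price takers last. Their main result (Theorems 4–6 of [1]) asserts that the equilibrium exists, is unique, and is the limit of a distributed best-response algorithm. They give no convergence rate, but observe experimentally that the number of iterations hardly grows with the market.

### 1.2 Motivations and Contributions

Two issues motivate this paper. First, the argument in [1] uses fixed compact price intervals, although the highest acceptable price depends on the rivals' prices. It also infers uniqueness from concavity in each player's own price, whereas Rosen's theorem [2] needs a joint condition.

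Second, the requester in [1] averages gradients uniformly. One very noisy owner can therefore spoil the model, and no rival can replace that owner. We show that this removes every incentive to undercut.

Our contributions are as follows.

- ***Exact Solution of the Original Game.*** For any nondecreasing setter costs, an equilibrium exists if and only if the quality target can be met with all setters at their minimum budgets. It is then unique, explicit, and the limit of best responses (Theorems 1 and 3). With $n$ setters, convergence can take $\Omega(n\log(1/\zeta))$ rounds.
- ***Uniqueness with Unrestricted Prices.*** We keep the payment rules but let the requester optimize the weights, with no budget bounds or hard quality constraint. Under the cost assumptions in the abstract, every market with a price taker has a unique equilibrium, and its pricing stage is dominance solvable (Theorem 2). Costs and sampling variances may differ arbitrarily across owners.
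- ***A Size-Independent Global Rate.*** In the same game, asynchronous and inexact best responses converge at a rate given by an absolute constant (Theorem 4).

The obstacle in the last two results is that the best-response map can expand distances between log-prices. We show that any expansion is by a factor of at most $30/29$. Owners holding at most about half of the market contract by $23/24$. The product is below one, which lets us build shrinking boxes that track the largest owner.

### 1.3 Literature Review

*1.3.1 Data Marketplaces.* The three-stage structure of [1] appeared earlier in the offloading market of Shah-Mansouri et al. [3]. Chaudhury et al. [4] and Kulkarni et al. [5] study sellers facing several budget-constrained buyers. Both show that pure equilibria can fail to exist for substitutable data, and [5] proves existence for perfect complements. Their models have no privacy costs. Inverse-variance weighting is classical, and privacy-dependent weights have been used in DPFL [6] and in data acquisition [7]. Our subject is their effect on price competition.

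*1.3.2 Uniqueness and Stability of Price Equilibria.* Gallego et al. [8] prove uniqueness and linear convergence for attraction demand with convex costs. Nocke and Schutz [9] analyze aggregative pricing games. Our weighted game is aggregative when there is no sampling variance, and we claim no novelty for uniqueness in that special case. In general, the ratio of two owners' demands depends on other prices, which takes it outside these demand classes.

Other criteria use diagonal dominance [10, 11]. The usual log-price form of that condition can fail here (Remark 2).

We borrow three general ideas. Squeezing monotone best responses comes from Milgrom and Roberts [10]. The link between stability and dominance solvability comes from Moulin [12]. Nested boxes for asynchronous iteration come from Bertsekas and Tsitsiklis [13].

## 2 Preliminaries

Let $\mathcal W$ be a set of $W$ owners. Owner $w$ computes a stochastic gradient $g_w\in\mathbb R^d$ and adds Gaussian noise of variance $\sigma^2/x_w$ per coordinate. Here $x_w$ is its zero-concentrated differential privacy budget, and $\sigma^2$ is fixed by the sensitivity [14].

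We use the learning assumptions of [1], with independent mini-batches and owner-specific variance constants. The loss $f$ is $L$-smooth and bounded below by $f^*$, and
$$\nabla f^{T}\mathbb E g_w\ge\mu\|\nabla f\|^2,\qquad \|\mathbb E g_w\|\le\mu_G\|\nabla f\|,\qquad \mathbb V[g_w]\le M_w+M_V\|\nabla f\|^2 .$$

Combine the noisy gradients with weights $\omega_w\ge0$ summing to one. The first two inequalities are preserved. The third holds with constant term $\sum_w\omega_w^2(M_w+d\sigma^2/x_w)$. Hence, by [15, Theorem 4.8], $R$ steps of size $\nu\le\mu/(L(\mu_G^2+M_V))$ give an expected average squared gradient norm of at most
$$\frac{2(f(\theta^0)-f^*)}{R\nu\mu}+\frac{L\nu d\sigma^2}{\mu}\sum_w\omega_w^2\Big(\kappa_w+\frac1{x_w}\Big),\qquad \kappa_w=\frac{M_w}{d\sigma^2}.\tag{1}$$
An owner with zero weight contributes zero to the sum. We use (1) only to motivate the requester's objective.

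## 3 System Model

### 3.1 System Overview

The owners are partitioned into a set $\mathcal W^s$ of $n\ge1$ price setters and a nonempty set $\mathcal W^t$ of price takers. In Stage I, the setters post prices. In Stage II, the requester buys budgets from them and offers prices to the takers. In Stage III, the takers choose their budgets.

### 3.2 Data Owner and Model Requester Modeling

A setter posting $p_w>0$ earns
$$V_w=p_wx_w^2-C_w(x_w^2).$$
The cost in [1] is $C_w(q)=\alpha_wq$. A taker offered $\hat p_w$ earns $\hat p_wx_w-\alpha_wx_w^2$, where $\alpha_w>0$. Given $v>0$ and $\kappa_w\ge0$, the requester's profit is
$$\psi_0-v\sum_{w}\omega_w^2\Big(\kappa_w+\frac1{x_w}\Big)-\sum_{w\in\mathcal W^s}p_wx_w^2-\sum_{w\in\mathcal W^t}\hat p_wx_w.\tag{2}$$
For $\omega_w=1/W$ and $v=W^2$, this equals the profit in [1] up to an additive constant.

### 3.3 DPFL under Price Competition Games

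**The original game $\mathcal G^{\rm avg}$.** Here $\omega_w=1/W$, $v=W^2$, and each $C_w$ is nondecreasing. Budgets lie in $[\eta_w,\epsilon_w]$, with $0<\eta_w<\epsilon_w$. Offers to takers lie in $[2\alpha_w\eta_w,2\alpha_w\epsilon_w]$. The requester must ensure $\sum_w1/x_w\le S$, and we assume $\sum_w1/\epsilon_w\le S$.

Following Lemma 3 and Remark 1 of [1], a setter may not exceed the price at which its demand reaches the floor:
$$p_w\le p_w^{\max}(p_{-w}):=\inf\{p>0:\ x_w(p,p_{-w})=\eta_w\},\qquad \inf\emptyset=\infty.\tag{3}$$
In a Nash equilibrium (NE), each price is optimal among those satisfying (3).

**The weighted game $\mathcal G^{\rm opt}$.** The requester also chooses $\omega$ in Stage II. Budgets and offers range over $[0,\infty)$, and setter prices over $(0,\infty)$. There is no hard quality constraint. Each $C_w$ is convex and twice continuously differentiable on $[0,\infty)$, with $C_w'(0)>0$.

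We seek the subgame perfect equilibria (SPE) of both games.

## 4 Three-Stage Game Formulation

### 4.1 Stage III (Price-taking Data Owners)

A taker's unique response is $x_w=\hat p_w/(2\alpha_w)$, so obtaining $x_w$ costs the requester $2\alpha_wx_w^2$. We write $p_w=2\alpha_w$ for takers. The total payment is then $\sum_{w\in\mathcal W}p_wx_w^2$.

### 4.2 Stage II (Model Requester)

Let $X_m(\lambda)$ be the projection of $(\lambda/(2p_m))^{1/3}$ onto $[\eta_m,\epsilon_m]$.

**Lemma 1.** *The requester's response is unique in both games.*

*(a) In $\mathcal G^{\rm avg}$, it is $x_m=X_m(\lambda(p))$, where $\lambda(p)$ is the least $\lambda\ge1$ with $\sum_m1/X_m(\lambda)\le S$.*

*(b) In $\mathcal G^{\rm opt}$, put $z_m=x_m/(1+\kappa_mx_m)$ and $Z=\sum_{m\in\mathcal W}z_m$. Then $\omega_m=z_m/Z$ and*
$$\frac{z_m}{(1-\kappa_mz_m)^3}=\frac{\lambda}{2p_m},\qquad Z=\sqrt{v/\lambda}.\tag{4}$$

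*Proof.* (a) The stated vector is the unique minimizer of $\sum_m(\lambda(p)/x_m+p_mx_m^2)$ over the budget intervals. It is feasible and satisfies complementary slackness with multiplier $\lambda(p)-1$.

(b) By Cauchy–Schwarz, the minimum of $\sum_m\omega_m^2/z_m$ is $1/Z$, attained only at $\omega=z/Z$. The remaining objective $v/Z+\sum_mp_mx_m^2$ is strictly convex, coercive, and infinite at $x=0$. Elsewhere its $m$-th partial derivative is negative when $x_m=0$. The minimizer is therefore interior, and (4) is its first-order condition. □

Thus SPE correspond exactly to NE of Stage I.

### 4.3 Stage I (Price-setting Data Owners)

In $\mathcal G^{\rm avg}$, let $\Lambda_w(p_{-w})$ be the least $\lambda\ge1$ with
$$\frac1{\eta_w}+\sum_{m\ne w}\frac1{X_m(\lambda)}\le S,\tag{5}$$
or $\infty$ if there is none.

**Lemma 2.** *In $\mathcal G^{\rm avg}$, $V_w$ is strictly increasing in $p_w$. A best response exists exactly when $\Lambda_w<\infty$, and it equals $p_w^{\max}=\Lambda_w/(2\eta_w^3)$.*

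*Proof.* Let own prices $p<p'$ lead to budgets $x,x'$ and multipliers $\lambda,\lambda'$. Lemma 1 gives $\lambda'\ge\lambda$. Adding the requester's two optimality inequalities gives $(p'-p)(x'^2-x^2)\le0$. Hence $x'\le x$, and the owner's cost does not rise.

If $x'=x$, the payment strictly rises. Otherwise $x>\eta_w$ and $x'<\epsilon_w$, so $2px^3\le\lambda$ and $2p'x'^3\ge\lambda'$. Therefore
$$p'x'^2\ge\frac{\lambda'}{2x'}>\frac{\lambda}{2x}\ge px^2.$$

It remains to compute (3). If $2p_w\eta_w^3\ge\Lambda_w$, then $X_w(\Lambda_w)=\eta_w$. So $\lambda(p)\le\Lambda_w$ and $x_w=\eta_w$. Conversely, $x_w=\eta_w$ implies $2p_w\eta_w^3\ge\lambda(p)\ge\Lambda_w$. □

We now turn to $\mathcal G^{\rm opt}$. Put $u_m=\ln p_m$ and $y_m=\kappa_mz_m\in[0,1)$. By (4), $z_m$ is a function of $\ln\lambda-u_m$. Its derivative $e_m$ satisfies
$$e_m=\frac{z_m(1-y_m)}{1+2y_m}\le z_m,\qquad k_m:=\frac{de_m}{dz_m}=\frac{1-2y_m-2y_m^2}{(1+2y_m)^2}\in\Big(-\frac13,1\Big].\tag{6}$$

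Represent the requester by an extra index $0$, with
$$u_0=\ln v,\qquad z_0=-\sqrt{v/\lambda},\qquad e_0=Z/2,\qquad k_0=-1/2.$$
Sums over indices in $\mathcal G^{\rm opt}$ include $0$ from now on. Let $E=\sum_me_m$, $s_m=e_m/E$ and $\partial_m=\partial/\partial u_m$. Implicit differentiation of $\sum_mz_m=0$ gives
$$\partial_m\ln\lambda=s_m,\qquad \partial_mz_j=e_j(s_m-\mathbf 1_{j=m}).\tag{7}$$

Fix a setter $w$, write $z=z_w$ and $y=y_w$, and define
$$a=\frac{e_w}{z}=\frac{1-y}{1+2y},\qquad b=\frac{Z}{2z},\qquad t=\frac{E-e_w}{z},\qquad c=\frac{C_w'(x_w^2)}{p_w}.$$
Since $\partial_w\ln x_w=-(1-s_w)/(1+2y)$ and $1-s_w=t/(t+a)$,
$$\partial_wV_w=-\frac{2p_wx_w^2(1-s_w)}{1+2y}\,H,\qquad H=\frac12-y-c-\frac{1-y}{2t}.\tag{8}$$

**Lemma 3.** *In $\mathcal G^{\rm opt}$, $V_w$ strictly increases in $u_w$ up to a point $T_w(u_{-w})$ and strictly decreases afterwards. The map $T:\mathbb R^n\to\mathbb R^n$ on setters' log-prices is continuously differentiable and has bounded range.*

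*Proof.* If $p_w\le C_w'(0)$, then $c\ge1$ and $H<0$. Let $\bar\lambda$ and $\underline Z$ solve (4) with the takers alone. For all setter prices, $\lambda\le\bar\lambda$ and $Z\ge\underline Z$. Thus $z\le x_w\le\bar\lambda/(2p_w)$ and $t\ge\underline Z/(2z)$. It follows that $H\to1/2$ as $p_w\to\infty$, uniformly in the other setters' prices.

It suffices to show that $\partial_wH>0$ at every zero of $H$. Define
$$N=\frac{1-y}{4t^2}=\frac{a(1+2y)}{4t^2},\qquad G=\frac12+y(t-1),$$
$$K=\sum_{m\ne w}\frac{k_me_m}{z},\qquad \xi=\frac{2x_w^2C_w''(x_w^2)}{(1+2y)p_w}\ge0.$$
For $m\ne w$, (7) yields
$$\partial_my=yas_m,\qquad \partial_mc=\xi s_m,$$
$$\partial_m[z(1-y)]=(1-2y)azs_m,\qquad \partial_m(E-e_w)=zs_m\big(K-k_m(t+a)\big).$$
The last fraction in $H$ equals $z(1-y)/(2(E-e_w))$. Hence $\partial_mH=-s_m\pi_m$, where
$$\pi_m=\xi+\frac{aG}{t}+2N\big(k_m(t+a)-K\big).\tag{9}$$

Shifting all the $u_m$ equally, including $u_0$, leaves the allocation unchanged and affects $H$ only through $c$. So $\sum_m\partial_mH=c$, and
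$$Q:=\partial_wH=c+\sum_{m\ne w}s_m\pi_m=c+\frac{t\xi+a(G+2NK)}{t+a}.\tag{10}$$

At a zero of $H$,
$$0<2tc=t(1-2y)-(1-y)=(t-1)-(2t-1)y.\tag{11}$$
This forces $y<1/2$ and $t>1$, so $G\ge1/2$. Also $K\ge-t/2$, so $2NK>-1/4$. Therefore $Q>0$. The zero is unique, and the implicit function theorem gives $\partial_mT_w=s_m\pi_m/Q$. □

## 5 Equilibrium Analysis

### 5.1 Existence of Nash Equilibria

Define
$$\Psi(\lambda)=\sum_{w\in\mathcal W^s}\frac1{\eta_w}+\sum_{m\in\mathcal W^t}\frac1{X_m(\lambda)}.$$

**Theorem 1.** *The game $\mathcal G^{\rm avg}$ has a pure SPE if and only if*
$$\sum_{w\in\mathcal W^s}\frac1{\eta_w}+\sum_{m\in\mathcal W^t}\frac1{\epsilon_m}\le S.\tag{12}$$
*In that case it is unique. With $\lambda^*=\min\{\lambda\ge1:\Psi(\lambda)\le S\}$, every setter posts $p_w^*=\lambda^*/(2\eta_w^3)$ and sells $\eta_w$. Every taker sells $X_m(\lambda^*)$.*

*Proof.* By Lemma 2, $p$ is an NE exactly when $2\eta_w^3p_w=\Lambda_w(p_{-w})$ for every setter. At an NE all setters sell their floors. Hence $\Psi(\lambda(p))\le S$, which implies (12).

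Moreover, every setter has $X_m(\lambda)=\eta_m$ on $[1,\lambda(p)]$. On this interval the conditions defining $\lambda(p)$, $\Lambda_w$ and $\lambda^*$ coincide. These numbers are therefore equal, and $p=p^*$.

Conversely, (12) makes $\lambda^*$ finite, because the takers reach their caps at finite $\lambda$. At $p^*$, every setter has $X_m=\eta_m$ on $[1,\lambda^*]$. Thus $\Lambda_w=\lambda^*$ for all $w$, and $p^*$ is an NE. □

**Remark 1.** If the participation constraint $p_w\ge\alpha_w$ of [1] is imposed, the same proof adds the condition $\lambda^*\ge2\alpha_w\eta_w^3$ for every setter. Lemma 2 also settles two other readings of the price rule. With no price limit, there is no equilibrium. With fixed external limits, every setter posts its limit.

In $\mathcal G^{\rm opt}$, no condition like (12) is needed. By Lemma 3, $T$ maps a compact box continuously into itself. Brouwer's theorem gives a fixed point $u^*$, which is an NE.

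### 5.2 Uniqueness of the Nash Equilibrium

This subsection concerns $\mathcal G^{\rm opt}$. Let $R_w=\sum_{m\in\mathcal W^s\setminus\{w\}}\partial_mT_w$, and call $z_w/Z$ the *share* of $w$.

**Lemma 4.** *At every price profile:*

1. *$\partial_mT_w>0$ for every other owner $m$.*
2. *$R_w\le30/29$.*
3. *$R_w\le23/24$ if the share of $w$ at $(T_w(u_{-w}),u_{-w})$ is at most $25/49$.*

*Proof.* Evaluate everything at $(T_w(u_{-w}),u_{-w})$, where (11) holds. Put
$$A=t-b=\sum_{m\ne0,w}e_m/z,\qquad \Delta=3b-1-t.$$
By (6), $A\le(Z-z)/z=2b-1$, so $\Delta\ge0$. Also $K\le A-b/2$, which gives
$$k_0(t+a)-K\ge-t+\tfrac12(\Delta+1-a).$$
Substitute this into (9) and use $(1+2y)(1-a)=3y$ to obtain
$$\pi_0\ge\frac{a}{4t^2}\Big[y(2t-1)(2t-3)+(1+2y)\Delta\Big].\tag{13}$$

If $t\ge3/2$, then $\pi_0\ge0$. If $t<3/2$, put $j=(t-1)(3-2t)\le1/8$. Since $(2t-1)y<t-1$, the bracket is at least $(1+2y)\Delta-j$. Consequently,
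$$\pi_0\ge N\Big(\Delta-\frac18\Big)\quad\text{and}\quad\pi_0\ge\frac{a(\Delta-j)}{4t^2}\qquad(t<3/2).\tag{14}$$

*Part 1.* In both cases $\pi_0\ge-N/8$. For an owner $m\ne w$, (6) and (9) give
$$\pi_m=\pi_0+N(2k_m+1)(t+a)\ge N\Big(\frac13-\frac18\Big)>0.\tag{15}$$

For the other parts, put
$$U=\sum_{m\ne0,w}s_m\pi_m,\qquad M=c+s_0\pi_0,\qquad\text{where } s_0=\frac b{t+a}.$$
Then $Q=U+M$. Part 1, applied to the takers, gives $R_w\le U/(U+M)$.

*Part 2.* If $\pi_0\ge0$, then $R_w\le1$. Suppose $\pi_0<0$, so that $t<3/2$. From (9) and $G\ge1/2$,
$$K>\frac{t}{1+2y}-\frac{t+a}{2}=\frac{t(1-2y)-(1-y)}{2(1+2y)}>0.$$
Thus (10) gives $Q\ge a/(2(t+a))$. By (14), $j>\Delta$ and
$$R_w-1\le\frac{-s_0\pi_0}{Q}\le\frac{b(j-\Delta)}{2t^2}=\frac{(t+1+\Delta)(j-\Delta)}{6t^2}\le\frac{(t+1)j}{6t^2}\le\frac{j}{3t}.$$
Finally, $j/t=5-2t-3/t\le5-2\sqrt6<3/29$.

*Part 3.* Now $b\ge0.98$, so $\Delta\ge1.94-t$ and $A\le t-0.98$. By (13) and (14), $\pi_0\ge0$. We claim that
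$$\Theta:=(c+\pi_0)/N\ge3A/7.\tag{16}$$
For $t<3/2$, this follows from $\Theta\ge0.315$ and $A\le0.52$.

For $t\ge3/2$, let $y^*=(t-1)/(2t-1)>y$. By (11), and because $y\mapsto y/(1+2y)$ is 1-Lipschitz on $[0,\infty)$,
$$\frac cN\ge2t(2t-1)(y^*-y),\qquad \frac{y}{1+2y}\ge\frac{t-1}{4t-3}-(y^*-y).$$
When these are combined with (13), the coefficient of $y^*-y$ is $3(2t-1)>0$. Dropping that term gives
$$\Theta\ge\frac{(t-1)(2t-1)(2t-3)}{4t-3}+\Delta\ge(t-1)\Big(t-\frac32\Big)+1.94-t.$$
Hence $7\Theta-3A\ge7t^2-27.5t+27.02$. The discriminant is $-0.31$, so (16) holds.

Since $t+a\le t+1\le3b$, we have $s_0\ge1/3$ and $c+\pi_0\le3M$. Using (15), $k_m\le1$, $A\le2b$ and (16),
$$U\le\frac Ab\,s_0\pi_0+3NA\le2M+7(c+\pi_0)\le23M.$$
Therefore $R_w\le23/24$. □

**Remark 2.** The constant in Part 2 cannot be replaced by one. Take $C_w$ linear and $\kappa_m=0$ for all rivals, so that $\Delta=0$ and (13) is an equality. Choose prices and $C_w$ so that $H=0$ and $t=5/4$. As $y\uparrow1/6$ and the takers' share vanishes, (10) and (15) give $R_w\to118/115$.

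The next lemma turns the local bounds into a global statement. The identity of the largest owner may change as prices move.

**Lemma 5.** *Let $\theta=26/25$ and $r^+=r-\min\{r,1\}/624$. There are boxes $B(r)=\prod_wB_w(r)$, increasing in $r\ge0$, with two properties.*

1. *$B(r)$ contains the sup-norm ball of radius $r$ about $u^*$ and lies in the ball of radius $\theta r$.*
2. *If $u\in B(r)$, every number within $\min\{r,1\}/600$ of $T_w(u)$ belongs to $B_w(r^+)$.*

*Proof.* Let $\delta=1/125$. By (6) and (7), $\ln z_w$ is 2-Lipschitz and $\ln Z$ is $\frac12$-Lipschitz in the sup norm of the setters' log-prices. So a share of at most $1/2$ at one profile is at most $\frac12e^{5\delta/2}<25/49$ within distance $\delta$ of it.

Construct a piecewise linear path $\bar u(r)$ with $\bar u(0)=u^*$, using parameter intervals of length $\delta/(2\theta)$. At the starting profile $\hat u$ of each piece, select a setter $i$ with the largest share among setters. On that piece, raise coordinate $i$ at speed $\theta$ and all other coordinates at speed $1$.

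Let $h_w(r)=\bar u_w(r)-T_w(\bar u(r))$. Since $T_i$ does not depend on $u_i$, Lemma 4 gives
$$h_i'\ge\theta-30/29>1/300.$$
A setter $w\ne i$ has share at most $1/2$ at $\hat u$. If $|h_w|\le\delta/2$, then $(T_w(\bar u),\bar u_{-w})$ is within $\delta$ of $\hat u$. Lemma 4 then gives
$$h_w'\ge1-23\theta/24=1/300.$$

Thus each $h_w$ starts at zero and grows at rate at least $1/300$ whenever $|h_w|\le\delta/2$. It follows that
$$h_w(r)\ge\min\{r/300,\delta/2\}\ge\min\{r,1\}/300.$$

Construct $\underline u(r)$ in the same way, lowering the coordinates instead. The same inequalities give $T_w(\underline u(r))-\underline u_w(r)\ge\min\{r,1\}/300$.

Set $B(r)=[\underline u(r),\bar u(r)]$. Property 1 follows from the speeds. Since $T$ is monotone, $u\in B(r)$ places $T_w(u)$ inside $B_w(r)$, at distance at least $\min\{r,1\}/300$ from both ends. Passing from $r$ to $r^+$ moves each end by at most $\theta\min\{r,1\}/624=\min\{r,1\}/600$. This proves Property 2. □

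**Theorem 2.** *The game $\mathcal G^{\rm opt}$ has exactly one SPE, for all $v>0$, all $\kappa_w\ge0$, and any positive numbers of setters and takers. Its price profile $p^*$ is the only one left by iterated elimination of strictly dominated prices. It is also the only mixed or correlated equilibrium of Stage I.*

*Proof.* Choose $r_0$ so that $B(r_0)$ contains the range of $T$, and set $r_{k+1}=r_k^+$. Then $r_k\to0$.

By Lemma 3, a log-price outside $B_w(r_0)$ is strictly dominated by its projection onto that interval. Once play is restricted to $B(r_k)$, all best responses lie in $B(r_{k+1})$. Any log-price outside $B_w(r_{k+1})$ is then strictly dominated by its projection. The boxes intersect in $\{u^*\}$, which proves the first two claims.

In a correlated equilibrium, no setter gains by applying a measurable map to its recommended price. Expected payoffs there are finite. Indeed, each payment is at most $\lambda Z/2\le\sqrt{v\bar\lambda}/2$, and a constant price secures a bounded payoff. Applying the above projections inductively shows that the distribution gives probability one to every $B(r_k)$. It is therefore the point mass at $u^*$. □

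By (8), $p_w^*>2C_w'((x_w^*)^2)$. For the costs of [1], the participation constraint therefore holds automatically.

### 5.3 Algorithm Design

In $\mathcal G^{\rm avg}$, $\Psi$ is piecewise affine in $\lambda^{-1/3}$, with at most $2|\mathcal W^t|$ breakpoints. By sorting them, the requester can test (12) and compute $p^*$ in $O(W\log W)$ arithmetic and cube-root operations, without knowing any setter's cost. Best-response iteration also succeeds whenever an equilibrium exists.

**Theorem 3.** *If (12) holds, simultaneous exact best responses in $\mathcal G^{\rm avg}$ converge to $p^*$ from every positive initial profile.*

*Proof.* Let $q_k=\min_{w\in\mathcal W^s}2\eta_w^3p_w^{(k)}$. Since $X_m\ge\eta_m$, we always have $1\le\Lambda_w\le\lambda^*$. It therefore suffices to prove $q_k\to\lambda^*$.

At iteration $k$, each setter has $X_m(\lambda)\le\eta_m\max\{1,(\lambda/q_k)^{1/3}\}$. Apply (5) to the setter attaining $q_{k+1}$:
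$$\Psi(q_{k+1})\le S+\max\big\{0,\,1-(q_k/q_{k+1})^{1/3}\big\}\sum_{m\in\mathcal W^s}\frac1{\eta_m}.$$
If $q_{k+1}\le q_k$, this forces $q_{k+1}=\lambda^*$. Hence $(q_k)_{k\ge1}$ is nondecreasing. Its limit $q\le\lambda^*$ satisfies $\Psi(q)\le S$, so $q=\lambda^*$. □

For $\mathcal G^{\rm opt}$, we use the same messages as [1].

> **Algorithm 1: Asynchronous Price Updates**
>
> 1. Start from arbitrary positive prices.
> 2. In each round, every setter updates at least once, in any order or simultaneously.
> 3. To update, setter $w$ submits trial prices against fixed rival prices from the current round. The requester returns $x_w$ and $\partial x_w/\partial p_w$.
> 4. Using the sign of its marginal payoff, the setter brackets $T_w$ and bisects to log-price error at most $\zeta/624$.

Step 4 is valid by Lemma 3, and it uses no rival's parameters.

**Theorem 4.** *In $\mathcal G^{\rm opt}$, let $0<\zeta\le1$ and $D=\max_w|\ln(p_w^{(0)}/p_w^*)|$. After*
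$$\lceil624D\rceil+\lceil624\ln(2/\zeta)\rceil$$
*rounds of Algorithm 1, and at all later times, $\max_w|\ln(p_w/p_w^*)|\le\zeta$.*

*Proof.* Let $r_{\min}=\zeta/\theta$. Suppose a round starts in $B(r)$ with $r\ge r_{\min}$. The update error is at most $\min\{r,1\}/600$. By Lemma 5, every update lands in $B_w(r^+)\subseteq B_w(r)$. The profile therefore stays in $B(r)$ and ends the round in $B(r^+)$.

Start with $r=\max\{D,r_{\min}\}$ and iterate $r\mapsto\max\{r^+,r_{\min}\}$. After $\lceil624D\rceil$ rounds, $r\le1$. It then shrinks by a factor $1-1/624$ per round until it reaches $r_{\min}$. Finally, $B(r_{\min})$ lies within $\zeta$ of $u^*$. □

The quantity $D$ does not hide a dependence on $n$. The proof of Lemma 3 bounds $p_w^*$ above and below using only $v$, the takers, and the parameters of $w$.

## 6 Numerical Examples

### 6.1 Nonexistence in the Original Game

Take two setters, eight takers and $S=5$, the default values in [1]. Give every owner the budget interval $[1/2,4]$. The requester's problem is feasible, and every best response exists because $2+9/4\le5$. However, the left side of (12) is $6$, so there is no pure SPE.

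Here (5) requires the rival setter $m$ to have $X_m\ge1$, so $\Lambda_w\ge2p_m$. The best response is $4\Lambda_w\ge8p_m$, and prices diverge geometrically.

### 6.2 Slow Convergence in the Original Game

Take $n\ge2$ setters with interval $[1,4]$, one taker with interval $[1/4,4]$ and $\alpha=2$, and $S=n+1$. Then $\lambda^*=8$ and $p_w^*=4$.

Start all setters at price $1/2$ and put $\rho_k=(2p^{(k)})^{1/3}$. Equation (5) becomes
$$1+\frac{(n-1)\rho_k+2}{\rho_{k+1}}=n+1,\qquad\text{so}\qquad\rho_k=2-(1-1/n)^k.$$
Small accuracy $\zeta$ therefore requires $\Theta(n\log(1/\zeta))$ rounds. The size-independent rate of Theorem 4 is impossible for these dynamics in $\mathcal G^{\rm avg}$.

### 6.3 A Hard Constraint Can Destroy Uniqueness in the Weighted Game

Add the constraint $Z^3\ge7/5$ to $\mathcal G^{\rm opt}$. Take $v=2$, all $\kappa_m=0$, two setters with $C_w(q)=q$, and one taker with $\alpha=3/4$.

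Write $\beta=1/p_w$, and let $P=2/3+1/p_m$, where $m$ is the rival setter. The requester chooses $Z^3=\max\{7/5,\beta+P\}$ and $x_w=Z\beta/(\beta+P)$. The payoff is positive only for $\beta<1$, where it is the larger of
$$F_1=(7/5)^{2/3}\frac{\beta(1-\beta)}{(\beta+P)^2},\qquad F_2=\frac{\beta(1-\beta)}{(\beta+P)^{4/3}}.$$
The maximizer of $F_1$ is $P/(2P+1)$. That of $F_2$ is the positive root of $2\beta^2+(6P+1)\beta-3P=0$.

| Rival's price | $\max F_1$ | $\max F_2$ | Best response |
|---|---|---|---|
| $3$ | $0.156$ | $0.153$ | $3$ |
| $(1+\sqrt{17})/2$ | $0.144$ | $0.145$ | $(1+\sqrt{17})/2$ |

Both rows give symmetric equilibria. Theorem 2 therefore cannot be extended to arbitrary hard quality constraints.

## 7 Discussions

- ***Scope.*** Theorems 1 and 3 concern the game of [1]. Theorems 2 and 4 concern the weighted game, and we have not extended them to budget floors or caps. They do cover a hard constraint $Z\ge Z_0$ with $Z_0\le\underline Z$, since it never changes the requester's response.
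- ***Biased Data.*** Reweighting is justified by the assumption, taken from [1], that each owner supplies a descent direction for the global loss. Without it, (1) would need a bias term, which we do not analyze.
- ***Constants.*** The constant $624$ is a worst-case bound that we have not optimized.

## 8 Conclusion

The marketplace of Sun et al. has a pure equilibrium exactly when (12) holds, and its price setters then sell only their minimum budgets. Optimized weights allow owners to replace one another. In the weighted game, under the assumptions of Section 3.3, competition determines a unique equilibrium without any price limit. Decentralized updates reach it at a rate independent of the size of the market.
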